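# Compact linear programs cannot approximate the clique and $M(K,K)$ relaxations of the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The clique relaxation of the stable set problem, and its strengthening by the Lovász–Schrijver $M(K,K)$ operator, are linear programs of exponential size. Each is dominated by a semidefinite program of polynomial size. We show that, in the worst case, compact linear programs cannot even approximate them. For every $\varepsilon>0$ we give $c>0$ and infinitely many explicit graphs with the following property, where $n$ is the number of vertices. Suppose that a relaxation is fixed independently of the vertex weights, and is described by at most $n^{c\log n/\log\log n}$ linear matrix inequalities of order at most $s$, in any number of extra variables. Then it violates some clique inequality by a factor of at least $n^{-\varepsilon}(n/(s+\sqrt n))^{1/3}$. For linear programs, this factor is about $n^{1/6-\varepsilon}$. Thus, the size of Yannakakis' quasi-polynomial formulation, and the order of the matrix in Lovász's theta relaxation, are both nearly optimal, even when a small polynomial loss is tolerated.

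**Keywords** Stable set problem · Clique inequalities · Lovász–Schrijver operators · Extended formulations · Semidefinite programming

**Mathematics Subject Classification** 90C27 · 90C22 · 68Q17

## 1 Introduction

Consider a graph $G=(V,E)$ on $n$ vertices. A *stable set* is a set of vertices containing no edge, and a *clique* is a set of vertices any two of which are adjacent. The *stable set problem* is that of maximizing a non-negative weight function over $\mathrm{STAB}(G)$, the convex hull of the incidence vectors of the stable sets. Most strong relaxations of it imply the *clique inequalities* $x(C)\le1$, where $C$ is a clique and $x(C)=\sum_{i\in C}x_i$.

There are two well-known ways to enforce these inequalities without listing them. Lovász's theta relaxation [15,20] uses semidefinite programming (SDP), with one matrix of order $n+1$. Yannakakis' formulation [26] uses linear programming (LP), with $n^{O(\log n)}$ inequalities.

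Giandomenico, Letchford, Rossi and Smriglio [12] examined whether LP can compete with SDP on this problem. They multiplied the clique and non-negativity inequalities in pairs, as prescribed by the $M(K,K)$ operator of Lovász and Schrijver [21], and approximated the resulting exponentially large system by a manageable LP. On several benchmark graphs, their bound was better than the theta bound. This raises a natural question. Does every graph admit a compact LP that comes close to their relaxation?

In this paper, we give a negative answer, which extends to SDPs built from matrices of order well below $n$. By a *relaxation with $R$ blocks of order $s$* we mean a set
$$P=\{x\in\mathbb R^V:\ \exists y\ \text{ with }(x,y)\in\mathcal A\ \text{ and }\ \Phi_l(x,y)\succeq0\ \ (l=1,\dots,R)\}\tag{1}$$
that contains $\mathrm{STAB}(G)$. Here $\mathcal A$ is an affine space, and each $\Phi_l$ is an affine map into the real symmetric matrices of some order at most $s$. The data may depend on $G$ in an arbitrary way, and variables and equations are not counted. The case $s=1$ is an LP with $R$ inequalities. The case $s=2$ covers second-order cone programs whose cones have total dimension at most $R$ (see [3]). The *clique gap* of $P$ is
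$$\rho(P)=\sup\{x(C):\ x\in P,\ C\text{ a clique of }G\}.$$
When the weight vector is the incidence vector of a clique, the true optimum is 1, and so are the clique, theta and $M(K,K)$ bounds. Hence $P$ can be worse than all three by the factor $\rho(P)$, already for 0–1 weights.

**Theorem 1** *Let $0<\varepsilon<1$ and $c=\varepsilon^3/160$. There is an explicit infinite family of graphs on which, for every $s\ge1$, every relaxation $P$ with at most $n^{c\ln n/\ln\ln n}$ blocks of order $s$ satisfies*
$$\rho(P)\ \ge\ n^{-\varepsilon}\left(\frac{n}{s+\sqrt n}\right)^{1/3}.$$

Both size restrictions are close to best possible. The gap is 1 with $n^{O(\log n)}$ blocks of order 1, and also with one block of order $n+1$.

Section 2 surveys earlier work. Section 3 records some upper bounds and introduces the graphs. The lower bound is proved in Sect. 4, and Sect. 5 discusses its limits.

## 2 Review of known results

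### 2.1 The clique relaxation and its strengthenings

The clique and non-negativity inequalities define the polytope $\mathrm{QSTAB}(G)$. The theta body $\mathrm{TH}(G)$ is a relaxation with one block of order $n+1$, and it is contained in $\mathrm{QSTAB}(G)$ [15].

To form $M(K,K)$, one multiplies every two of the inequalities defining $\mathrm{QSTAB}(G)$, and replaces $x_i^2$ by $x_i$ and $x_ix_j$ by a new variable $x_{ij}$. As in [12], we write $N(K,K)$ for the projection onto the original variables. It is shown there that $N(K,K)$ satisfies the web and antiweb inequalities and certain liftings of them.

### 2.2 Linear programs that imply the clique inequalities

Yannakakis [26] related such LPs to the *clique versus stable set* communication game. His protocol gives $n^{O(\log n)}$ non-negative functions of a stable set $S$ such that, for every clique $C$, the slack $1-|C\cap S|$ is a non-negative combination of them.

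Göös [13] proved that polynomial size does not always suffice to obtain $\rho(P)=1$. Balodis et al. [1] raised the lower bound to $n^{(\log n)^{1-o(1)}}$. These proofs bound the number of rectangles needed to cover the non-zero entries of the slack matrix. They give no information once the right-hand side 1 is increased, since all entries then become positive. Göös et al. [14] proved a nearly quadratic lower bound, in terms of $\log n$, for randomized protocols with constant error.

We claim no improvement for exact linear formulations. What is new in Theorem 1, to our knowledge, is the polynomial gap, together with the extension to blocks of nearly linear order.

### 2.3 Other lower bounds

Braun et al. [5] and Braverman and Moitra [6] obtained polynomial gaps for LPs whose feasible region must serve all graphs on $n$ vertices at once. That model is more restrictive than (1). Indeed, Bazzi et al. [2] showed that an LP of linear size, tailored to the graph, approximates $\mathrm{STAB}(G)$ within $O(\sqrt n)$.

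Strong lower bounds for approximating $\mathrm{STAB}(G)$ itself, or constraint satisfaction problems, appear in [2,9,17,19,27]. Hardness of approximating $\mathrm{STAB}(G)$ does not imply a large clique gap, as the theta body illustrates. Formulations with small blocks were studied by Fawzi and Parrilo [11] for the cut polytope, and by Song and Parrilo [23] for the semidefinite cone.

### 2.4 Tools

Our general plan is to choose a random instance and a signed measure on feasible solutions that the given formulation accepts. This plan comes from Chan et al. [9] and Lee et al. [19]. Fourier analysis and polynomial methods for matrix rank were used in communication complexity by Sun and Wang [24] and Sherstov and Storozhenko [22], and Lemma 6 is in that spirit. Lemma 4 is a matrix-valued relative of the moment bounds of Ellis et al. [10]. We normalize blocks by the determinant argument of Kiefer and Wolfowitz [16]; see also Briët et al. [7].

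The lower bound also uses the following consequence of Lieb's concavity theorem.

**Theorem 2** (Tropp [25, Corollary 3.3], applied repeatedly) *Let $H$ be a fixed symmetric matrix, and let $Z_1,\dots,Z_k$ be independent random symmetric matrices, each taking finitely many values. Then*
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb E\,e^{Z_i}\Big).$$

## 3 Compact relaxations and polar graphs

### 3.1 Elementary results

The first observation shows that approximating $N(K,K)$ and approximating the clique relaxation are the same task, up to a factor of two.

**Proposition 1** $\frac12\mathrm{QSTAB}(G)\subseteq N(K,K)\subseteq\mathrm{QSTAB}(G)$.

*Proof* The second inclusion is standard [21]. For the first, take $x\in\frac12\mathrm{QSTAB}(G)$ and put $x_{ij}=0$ for $i\ne j$. Every product inequality becomes $0\ge0$, or $x_i\ge0$, or $x(C\cup C')\le1$ for two cliques $C,C'$. All of these hold. □

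The following upper bounds are known, or are easy consequences of known results. Part (b) is the second level of Lasserre's hierarchy [18], and (d) uses the idea of [2].

**Proposition 2** *Every graph has*

(a) *a relaxation contained in $N(K,K)$ with $n^{O(\log n)}$ linear inequalities;*

(b) *a relaxation contained in $N(K,K)$ with one block of order $O(n^2)$;*

(c) *for each $s\ge2$, a relaxation with $t=\lceil n/(s-1)\rceil$ blocks of order $s$ and clique gap at most $t$;*

(d) *a relaxation with $2n+1$ linear inequalities and clique gap at most $2\sqrt n$.*

*Proof* For (a) and (b), the extra variable is a linear functional $\ell$ on the real functions of a stable set $S$, with $\ell(1)=1$. Put $x_i=\ell(\mathbf 1_{i\in S})$ and $x_{ij}=\ell(\mathbf 1_{i,j\in S})$. Evaluation at a stable set will always be feasible.

For (a), take Yannakakis' functions together with the functions $\mathbf 1_{i\in S}$, and require $\ell$ to be non-negative on the product of any two. This implies every product inequality. For (b), require $\ell(q^2)\ge0$ for every polynomial $q$ of degree at most two in the $\mathbf 1_{i\in S}$. A product of two slacks is such a polynomial, and it equals its own square because its values are 0 and 1.

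For (c), split $V$ into $t$ parts of at most $s-1$ vertices, and use the theta body of each part.

For (d), delete stable sets of more than $\sqrt n$ vertices for as long as possible, and let $V_0$ be what remains. Impose $0\le x\le1$ and $x(V_0)\le\sqrt n$. Fewer than $\sqrt n$ sets were deleted, and a clique meets each at most once. □

### 3.2 The graphs

Let $p\equiv1\pmod4$ be a prime, and let $U=\mathbb F_p^d$, with the standard bilinear form $\langle\cdot,\cdot\rangle$. The graph $G(p,d)$ has vertex set $V=U\times U$, and
$$(u,v)\text{ is adjacent to }(u',v')\iff\langle u-u',v-v'\rangle\ne0 .$$
Thus $n=p^{2d}$. This is the complement of the affine polar graph $VO^+_{2d}(p)$; see [8].

Let $\mathcal S$ be the additive group of maps $\sigma(u)=Bu+v_0$, where $B^{\mathrm T}=-B$ and $v_0\in U$. Since $\langle y,By\rangle=0$ for all $y$, the set
$$S(\sigma)=\{(u,\sigma(u)):u\in U\}$$
is stable. It has $\sqrt n$ vertices. Random choices are uniform unless stated otherwise. A given vertex lies in a random $S(\sigma)$ with probability $1/\sqrt n$.

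An *$r$-flat* is an affine subspace of $U$ of dimension $r$. For a flat $L$, let $\mathcal S_L$ be the subgroup of maps that vanish on $L$.

**Lemma 1** *Let $H$ be an $e$-flat, let $u\notin H$, and let $\sigma\in\mathcal S$ be random. Given the restriction of $\sigma$ to $H$, the value $\sigma(u)$ is uniform on a flat of dimension $d-e-1$.*

*Proof* Write $H=u_0+D$, with $D$ a subspace. The members of $\mathcal S_H$ are the maps $y\mapsto B(y-u_0)$ with $BD=0$. Use a basis of $U$ that starts with a basis of $D$ followed by $u-u_0$. One sees that $B(u-u_0)$ ranges over all vectors orthogonal to $D$ and to $u-u_0$. Evaluation at $u$ is a group homomorphism, so the distribution is uniform. □

We next construct large complete multipartite subgraphs in random position.

**Lemma 2** *Let $1\le h<d$. For some $k\ge p^{d-h}(2d)^{-d}$, there is a probability distribution on families $(L_i,\tau_i)_{i=1}^k$ such that:*

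(i) *for each $i$, $L_i$ is a uniform $h$-flat, and $\tau_i$ is uniform in $\mathcal S$ and independent of $L_i$;*

(ii) *if $F_i=\{(u,\tau_i(u)):u\in L_i\}$, then every vertex of $F_i$ is adjacent to every vertex of $F_{i'}$ whenever $i\ne i'$.*

*Proof* Put $m=d-h$ and $t=\lceil\sqrt{p/(2m)}\,\rceil$, and choose $\iota\in\mathbb F_p$ with $\iota^2=-1$. List the pairs $(y_i,y_i')$ of vectors in $\{0,\dots,t-1\}^m$. Their number is $k=t^{2m}\ge(p/(2m))^m$. Define $u_i=y_i+\iota y_i'$ and $v_i=y_i-\iota y_i'$, padded with $h$ zeros. For $i\ne i'$,
$$\langle u_i-u_{i'},v_i-v_{i'}\rangle=|y_i-y_{i'}|^2+|y'_i-y'_{i'}|^2\ne0\quad\text{in }\mathbb F_p,\tag{2}$$
because this sum of squares is an integer between 1 and $2m(t-1)^2<p$.

Let $W_0$ be spanned by the last $h$ unit vectors. Choose $g\in GL(U)$, $a\in U$ and $\tau\in\mathcal S$ independently at random, and set
$$L_i=a+g(u_i+W_0),\qquad\tau_i(u)=\tau(u)+g^{-\mathrm T}v_i .$$
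Property (i) is immediate. For a vertex of $F_i$ and a vertex of $F_{i'}$, the term involving $\tau$ drops out of the expression that defines adjacency. What remains is $\langle u_i-u_{i'}+w,v_i-v_{i'}\rangle$ for some $w\in W_0$, and this equals (2). □

### 3.3 Fourier analysis on the stable sets

Let $X$ be a vector space over $\mathbb F_p$, and let $\omega\in\bigwedge^2X$. The *support* of $\omega$ is the smallest subspace $Y$ with $\omega\in\bigwedge^2Y$, and its *rank* is $\dim Y$. If $\omega$ is written as a skew-symmetric matrix, these are its column space and its usual rank. In particular, rank is even and subadditive. For a subspace $Z\subseteq X$, we write $\omega\bmod Z$ for the image of $\omega$ in $\bigwedge^2(X/Z)$. We need two facts.

(F1) If $Z\cap\operatorname{supp}\omega=0$, the quotient map takes $\operatorname{supp}\omega$ isomorphically onto the support of $\omega\bmod Z$.

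(F2) For fixed $\omega$, whether $\omega\bmod Z=0$ depends only on $Z\cap\operatorname{supp}\omega$. If $\omega\bmod Z=0$, this intersection has dimension at least $\frac12\operatorname{rank}\omega$.

Both follow because $\bigwedge^2(Y/(Y\cap Z))$ embeds in $\bigwedge^2(X/Z)$. For the last claim, note that $\omega$ is then a sum of $\dim(Y\cap Z)$ terms of rank at most two.

Now put $\hat U=\mathbb F_p\oplus U$ and $\hat u=(1,u)$. We identify $\sigma=(B,v_0)$ with the alternating form
$$\big((a,y),(a',y')\big)\mapsto\langle y,By'\rangle+a'\langle y,v_0\rangle-a\langle y',v_0\rangle$$
on $\hat U$. Every alternating form on $\hat U$ arises exactly once. So $\mathcal S$ is the dual space of $\bigwedge^2\hat U$, and its characters $\chi_\omega$ are indexed by $\omega\in\bigwedge^2\hat U$.

The form takes the value $\langle y,\sigma(u)\rangle$ on the pair $((0,y),\hat u)$. Hence $\sigma(u)=0$ exactly when $\hat u$ lies in its radical. For a flat $L$, let $\hat L$ be the span of $\{\hat u:u\in L\}$. Then $\mathcal S_L$ consists of the alternating forms on $\hat U/\hat L$, and we obtain:

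(F3) The characters $\chi_\omega$ and $\chi_{\omega'}$ agree on $\mathcal S_L$ if and only if $\omega\bmod\hat L=\omega'\bmod\hat L$.

For a function $f$ on $\mathcal S$, let $(\Pi_Lf)(\tau)$ be the mean of $f$ over $\tau+\mathcal S_L$. By (F3), $\Pi_L$ keeps the Fourier coefficients with $\omega\bmod\hat L=0$ and deletes the others. In particular, a function of $\sigma(u)$ alone involves only characters of rank at most two.

## 4 The lower bound

The idea is as follows. Pick one vertex from each set $F_i$ of Lemma 2, to get a clique $C$. Let $\nu_C$ be the law of a random stable set through a random vertex of $C$. Let $\nu_F$ be the corresponding law for the union of the $F_i$. The signed measure $\nu_C-\nu_F$ has total mass zero, yet it gives $|C\cap S|$ a value close to 1. We will make it acceptable to every block by adding a non-negative measure of small mass $O(\eta)$. Rescaling to total mass 1 then gives a feasible point with $x(C)=\Omega(1/\eta)$.

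Throughout Sects. 4.1 and 4.2, $j$ and $h$ are integers with
$$j\ge2,\qquad4j\le h\le d/3,\tag{3}$$
and we put
$$\kappa=p^{-j^2},\qquad\delta=p^{\,j-h},\qquad\eta=p^{\,3j-h}.$$
We write $\|\cdot\|$ for the operator norm of a matrix, $\|\cdot\|_F$ for its Frobenius norm, and psd for positive semidefinite. A *normalized block* is a function $b$ from $\mathcal S$ to the real psd matrices of a fixed order, with $\operatorname{tr}b(\sigma)\le1$ for all $\sigma$. Its *profile* is
$$\beta(z)=\mathbb E\,[\,b(\sigma)\mid z\in S(\sigma)\,]\qquad(z\in V).$$

### 4.1 Sampling with stable sets

**Lemma 3** *Let $\varphi:V\to[0,1]$ have mean at most $\delta$, and let $h-j\le r\le h$. For an $r$-flat $L$ and $\tau\in\mathcal S$, put $Y(L,\tau)=\mathbb E_{u\in L}\,\varphi(u,\tau(u))$. If $L$ and $\tau$ are independent and random, then $\Pr[Y>\eta]\le\kappa$.*

*Proof* Draw $u_1,\dots,u_j$ independently from $L$, and put $z_t=(u_t,\tau(u_t))$. Then $\mathbb E\,Y^j=\mathbb E\prod_t\varphi(z_t)$. The vertex $z_1$ is uniform in $V$.

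Condition on $z_1,\dots,z_t$, where $1\le t<j$. Let $H$ be the affine hull of $u_1,\dots,u_t$, of dimension $e\le j-2$. The point $u_{t+1}$ lies in $H$ with probability $p^{e-r}\le p^e\delta$. By symmetry, it equals any given point outside $H$ with probability
$$\frac{1-p^{e-r}}{p^d-p^e}\le p^{-d}.$$
In the latter case, Lemma 1 shows that $\tau(u_{t+1})$ takes each value with probability at most $p^{e+1-d}$. So the conditional mean of $\varphi(z_{t+1})$ is at most $p^e\delta+p^{e+1}\delta\le p^j\delta$.

It follows that $\mathbb E\,Y^j\le(p^j\delta)^j$. Since $\eta=p^{2j}\delta$, Markov's inequality completes the proof. □

The next lemma is a matrix analogue for a whole stable set. It is what allows blocks of nearly linear order.

**Lemma 4** *For $z\in V$, let $A_z$ be a matrix of order $s$ with $0\preceq A_z\preceq I$. Put $\Psi(\sigma)=\sum_{z\in S(\sigma)}A_z$. Then*
$$\Psi(\sigma)\preceq4p^{3j}(I+\mathbb E\Psi)$$
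*with probability at least $1-s\kappa^2$.*

*Proof* Multiply all matrices on both sides by $(I+\mathbb E\Psi)^{-1/2}$. We may then assume that $A_z\preceq I$ and $\mathbb E\Psi\preceq I$, and must bound the probability that $\|\Psi\|>4p^{3j}$.

Let $\mathcal H$ be the space of functions $f:\mathcal S\to\mathbb C^s$ involving only characters of rank at most $2j$, with $\|f\|_2^2=\mathbb E|f|^2$. We claim that
$$\mathbb E[f^*\Psi f]\le4p^{2j}\|f\|_2^2\qquad(f\in\mathcal H).\tag{4}$$
For $u\in U$, write $f=f_u'+f_u''$, where $f''_u$ collects the Fourier terms with $\hat u\in\operatorname{supp}\omega$. Then
$$\mathbb E[f^*\Psi f]\le2\sum_{(u,v)\in V}p^{-d}\,\mathbb E\big[f_u'^{\,*}A_{(u,v)}f'_u\ \big|\ \sigma(u)=v\big]+2\sum_{u\in U}\|f_u''\|_2^2 .\tag{5}$$
Each support contains at most $p^{2j}$ vectors, so the last sum is at most $p^{2j}\|f\|_2^2$.

For the first sum, fix $(u,v)$. The event $\sigma(u)=v$ is a coset of $\mathcal S_{\{u\}}$. By (F3), two characters are proportional on this coset if they have the same image modulo $\hat u$, and are orthogonal on it otherwise.

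At most $p^{2j}$ terms of $f'_u$ have a given image $\bar\omega$. Indeed, by (F1), the support of such a term $\omega$ is a complement of the line through $\hat u$ in the preimage of $\operatorname{supp}\bar\omega$. There are $p^{\operatorname{rank}\bar\omega}\le p^{2j}$ such complements, and the complement determines $\omega$. Parseval's identity and the Cauchy–Schwarz inequality now give
$$\mathbb E\big[f_u'^{\,*}A_{(u,v)}f'_u\ \big|\ \sigma(u)=v\big]\le p^{2j}\sum_\omega\hat f(\omega)^*A_{(u,v)}\hat f(\omega)=p^{2j}\,\mathbb E[f^*A_{(u,v)}f].$$
Since $\sum_zp^{-d}A_z=\mathbb E\Psi\preceq I$, the first sum in (5) is also at most $p^{2j}\|f\|_2^2$. This proves (4).

By (4), multiplication by $\Psi$ followed by orthogonal projection onto $\mathcal H$ is a psd operator on $\mathcal H$ of norm at most $4p^{2j}$. The function $\Psi(\sigma)=\sum_uA_{(u,\sigma(u))}$ involves only characters of rank at most two. So, for a constant unit vector $a$, all of $a,\Psi a,\dots,\Psi^ja$ lie in $\mathcal H$, and hence $\|\Psi^ja\|_2\le(4p^{2j})^j$. Summing over an orthonormal basis gives
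$$\mathbb E\operatorname{tr}\Psi^{2j}\le s(4p^{2j})^{2j}.$$
Therefore $\Pr[\,\|\Psi\|>4p^{3j}\,]\le sp^{-2j^2}$. □

**Lemma 5** *Let $b$ be a normalized block of order at most $s\le1/\kappa$, with profile $\beta$. Put $Q=\mathbb Eb+\kappa I$. Then*
$$\mathbb E_{z\in V}\,\big\|Q^{-1/2}\beta(z)Q^{-1/2}\big\|\le p^{3j+1}\Big(1+\frac s{\sqrt n}\Big).$$

*Proof* Put $\tilde b=Q^{-1/2}bQ^{-1/2}$, so that $\mathbb E\tilde b\preceq I$ and $\|\tilde b(\sigma)\|\le1/\kappa$. Let $A_z$ be the orthogonal projection onto a top eigenvector of $Q^{-1/2}\beta(z)Q^{-1/2}$, and define $\Psi$ as in Lemma 4. Then $\operatorname{tr}\Psi(\sigma)=\sqrt n$ for all $\sigma$, and the mean to be bounded equals $n^{-1/2}\,\mathbb E\operatorname{tr}(\tilde b\Psi)$.

The maps $\sigma$ that satisfy the conclusion of Lemma 4 contribute at most
$$4p^{3j}\operatorname{tr}\big((\mathbb E\tilde b)(I+\mathbb E\Psi)\big)\le4p^{3j}(s+\sqrt n)$$
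to $\mathbb E\operatorname{tr}(\tilde b\Psi)$. The others contribute at most $s\kappa^2\cdot\sqrt n/\kappa\le\sqrt n$. The result follows because $p\ge5$. □

### 4.2 Replacing a vertex by a flat

A profile may be very large at a few vertices, which a randomly chosen clique will miss. We compensate for these vertices with stable sets that contain an entire flat inside some $F_i$. The first step is to show that a block cannot accept the stable sets through a vertex while rejecting those through the surrounding flats.

**Lemma 6** *There are reals $w_{h-j},\dots,w_h$ with $\sum_r|w_r|\le2$ that have the following property. Let $b$ be a normalized block with profile $\beta$. For $u\in U$, an $h$-dimensional subspace $W\subseteq U$ and $\tau\in\mathcal S$, put*
$$\mathcal E(u,W,\tau)=\beta(u,\tau(u))-\sum_{r=h-j}^hw_r\,\mathbb E_{Z\subseteq W,\ \dim Z=r}\,(\Pi_{u+Z}\,b)(\tau).$$
*Then $\mathbb E_{W,\tau}\|\mathcal E(u,W,\tau)\|_F\le4\kappa$ for every $u$.*

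*Proof* Let the $w_r$ be the Lagrange coefficients for which $q(1)=\sum_rw_r\,q(p^r)$ for all real polynomials $q$ of degree at most $j$. For $0\le t\le j$,
$$|w_{h-j+t}|\le\prod_{a=1}^{j-t}\frac1{1-p^{-a}}\ \prod_{a=1}^t\frac1{p^a-1}\le\frac43\cdot4^{-t}.$$
Thus $\sum_r|w_r|\le16/9$.

Fix $u$, and identify the quotient of $\hat U$ by $\hat u$ with $U$. Let $\bar\omega\in\bigwedge^2U$ denote the image of $\omega$. We have $\beta(u,\tau(u))=(\Pi_{\{u\}}b)(\tau)$. So, as a function of $\tau$, $\mathcal E(u,W,\tau)$ has Fourier coefficients
$$\Big(\pi_0-\sum_rw_r\pi_r\Big)\,\hat b(\omega),\qquad\text{where}\quad\pi_r=\Pr_{Z\subseteq W,\ \dim Z=r}[\,\bar\omega\bmod Z=0\,].\tag{6}$$

Suppose first that $\operatorname{rank}\bar\omega\le j$. By (F2) and Möbius inversion, the indicator of $\bar\omega\bmod Z=0$ is a fixed linear combination of the indicators of $D\subseteq Z$, where $D$ ranges over the subspaces of $\operatorname{supp}\bar\omega$. For $0\le r\le h$, the probability of $D\subseteq Z$ is zero if $D\not\subseteq W$, and otherwise equals
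$$\prod_{a=0}^{\dim D-1}\frac{p^r-p^a}{p^h-p^a}.$$
Hence $\pi_r$ is a polynomial in $p^r$ of degree at most $j$, and the coefficient (6) vanishes.

Suppose now that $\operatorname{rank}\bar\omega=2i>j$. Then $\pi_0=0$, so the multiplier in (6) has absolute value at most 2. By (F2), it vanishes unless $W$ contains an $i$-dimensional subspace of $\operatorname{supp}\bar\omega$, which requires $i\le h$. There are at most $4p^{i^2}$ such subspaces, and each lies in a random $W$ with probability at most $p^{-i(d-h)}$. Since $d-2h\ge4j$ by (3), the multiplier is non-zero with probability at most
$$4p^{-i(d-2h)}\le4p^{-2j^2}.$$
Parseval's identity gives $\mathbb E\|\mathcal E\|_F^2\le16\kappa^2\,\mathbb E\|b\|_F^2\le16\kappa^2$, and the lemma follows. □

We regard a signed measure on $\mathcal S$ as a linear functional on functions. For an $h$-flat $L$ and $\tau\in\mathcal S$, define
$$\gamma_{L,\tau}(f)=\sum_{r=h-j}^h|w_r|\ \mathbb E_{L'\subseteq L,\ \dim L'=r}\,(\Pi_{L'}f)(\tau).$$
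This is a non-negative measure of mass at most 2, and it does not depend on any block.

**Lemma 7** *Let $b$ be a normalized block with profile $\beta$, and let $\varphi:V\to[0,1]$ have mean at most $\delta$. There are numbers $\xi(L,\tau)\ge0$, with mean at most $6\kappa$ over all $h$-flats $L$ and all $\tau\in\mathcal S$, such that*
$$\mathbb E_{u\in L}\big[\varphi(u,\tau(u))\,\beta(u,\tau(u))\big]\preceq\eta\,\gamma_{L,\tau}(b)+\xi(L,\tau)\,I.$$

*Proof* Let $W$ be the direction space of $L$. The matrices $(\Pi_{L'}b)(\tau)$ lie between $0$ and $I$. So, for $u\in L$,
$$\beta(u,\tau(u))\preceq\sum_r|w_r|\ \mathbb E_{L':\ u\in L'\subseteq L,\ \dim L'=r}\,(\Pi_{L'}b)(\tau)+\|\mathcal E(u,W,\tau)\|_F\,I .$$
Multiply by $\varphi(u,\tau(u))$ and average over $u\in L$. Choosing $u$ and then $L'$ is equivalent to choosing $L'$ and then $u\in L'$. Thus, with $Y$ as in Lemma 3, the sum becomes
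$$\sum_r|w_r|\ \mathbb E_{L'\subseteq L,\ \dim L'=r}\big[Y(L',\tau)\,(\Pi_{L'}b)(\tau)\big].$$
Since $Y\le\eta+\mathbf 1_{Y>\eta}$, the required inequality holds with
$$\xi(L,\tau)=\mathbb E_{u\in L}\|\mathcal E(u,W,\tau)\|_F+\sum_r|w_r|\Pr_{L'\subseteq L,\ \dim L'=r}[\,Y(L',\tau)>\eta\,].$$
When $L$ is random, $u$ and $W$ are independent and uniform, and $L'$ is a uniform $r$-flat. Lemmas 6 and 3 bound the means of the two terms by $4\kappa$ and $2\kappa$. □

### 4.3 Constructing a fractional point

**Theorem 3** *Let $p\equiv1\pmod4$ be prime, and let $d\ge1$ and $j\ge2$ be integers with $p^j\ge(2d)^d$. Every relaxation $P$ for $G(p,d)$ with $1\le R\le p^{j^2}/n$ blocks of order $s$ satisfies*
$$\rho(P)\ge p^{-5j}\left(\frac n{s+\sqrt n}\right)^{1/3}.$$

*Proof* Put $\Delta=n/(s+\sqrt n)$, and let $h$ be the largest integer with
$$p^{3h+j+1}\le\Delta .\tag{7}$$
If $h<4j$, then $\Delta<p^{13j+1}\le p^{15j}$, and the claim follows from $\rho(P)\ge1$. So assume that $h\ge4j$. As $\Delta\le p^d$, condition (3) holds.

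From (7) we have $sp^{3h}\le n$, and therefore
$$7sR\kappa\le7p^{-3h}\le\eta,\qquad2sR\le1/\kappa .\tag{8}$$
Let $k$ be as in Lemma 2, so that $k\ge p^{d-h-j}$. Put
$$T=\delta^{-1}p^{3j+1}\Big(1+\frac s{\sqrt n}\Big)=\frac{p^{\,d+h+2j+1}}{\Delta}.$$
By (8), $\ln(2sR)\le j^2\ln p\le p^j$. Using (7), we obtain
$$\frac{T\ln(2sR)}k\le\frac{p^{2h+4j+1}}\Delta\le\eta .\tag{9}$$

*Step 1: normalizing the blocks.* For each $\sigma\in\mathcal S$, let $x^\sigma$ be the incidence vector of $S(\sigma)$. Fix $y^\sigma$ such that $(x^\sigma,y^\sigma)$ is feasible in (1), and put $b_l(\sigma)=\Phi_l(x^\sigma,y^\sigma)$.

Suppose that a signed measure $\lambda$ on $\mathcal S$ has $\lambda(1)>0$ and $\lambda(b_l)\succeq0$ for all $l$. Since $\mathcal A$ and the $\Phi_l$ are affine, the point $\lambda(x^\sigma)/\lambda(1)$ then belongs to $P$. We will construct such a measure.

The condition $\lambda(b_l)\succeq0$ is unchanged if we factor out the common kernel of the matrices $b_l(\sigma)$, or apply a fixed invertible congruence to them. Factor out the kernel, and discard the block if nothing remains. Let $s_l\le s$ be the resulting order. Now $\mathbb Eb_l$ is positive definite. Choose a probability measure $\mu_l$ on $\mathcal S$ that maximizes $\det\mu_l(b_l)$, and apply a congruence so that
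$$\mu_l(b_l)=I/s_l .\tag{10}$$
The derivative of $\log\det$ at $I/s_l$, in the direction $b_l(\sigma)-I/s_l$, is $s_l\operatorname{tr}b_l(\sigma)-s_l$. It cannot be positive. Hence $b_l$ is a normalized block.

Let $\beta_l$ be its profile, and define
$$Q_l=\mathbb Eb_l+\kappa I,\qquad X_l(z)=\frac1T\,Q_l^{-1/2}\beta_l(z)Q_l^{-1/2},\qquad\varphi_l(z)=\min\{1,\|X_l(z)\|\}.$$
By Lemma 5 and the choice of $T$, the mean of $\varphi_l$ is at most $\delta$.

*Step 2: choosing the sets $F_i$.* Let $\xi_l$ be the function that Lemma 7 provides for $b_l$ and $\varphi_l$. Draw $(L_i,\tau_i)_{i=1}^k$ as in Lemma 2, and put $\bar\xi_l=\frac1k\sum_i\xi_l(L_i,\tau_i)$. By property (i), each $\bar\xi_l$ has expectation at most $6\kappa$. Fix an outcome with
$$\sum_l\bar\xi_l\le6R\kappa .\tag{11}$$
Let $\nu_z$ be the uniform probability measure on $\{\sigma:z\in S(\sigma)\}$, and put
$$\nu_F=\frac1k\sum_i\mathbb E_{z\in F_i}\,\nu_z,\qquad\gamma=\frac1k\sum_i\gamma_{L_i,\tau_i}.$$
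Lemma 7 gives
$$\frac1k\sum_i\mathbb E_{z\in F_i}[\varphi_l(z)\beta_l(z)]\preceq\eta\,\gamma(b_l)+\bar\xi_l\,I .\tag{12}$$

*Step 3: choosing the clique.* Pick $z_i\in F_i$ independently at random. By property (ii), $C=\{z_1,\dots,z_k\}$ is a clique. Put $\nu_C=\frac1k\sum_i\nu_{z_i}$.

For $t\ge0$ we have $e^{-t}\le1-t+t\min\{1,t\}$. Applying this to eigenvalues yields
$$e^{-X_l(z)}\preceq I-(1-\varphi_l(z))X_l(z).$$
Let $D_{li}=\mathbb E_{z\in F_i}[(1-\varphi_l(z))X_l(z)]$. Since $\log A\preceq A-I$ for every positive definite $A$, we get $\log\mathbb E\,e^{-X_l(z_i)}\preceq-D_{li}$. Theorem 2 and the monotonicity of $\operatorname{tr}\exp$ imply
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\big(D_{li}-X_l(z_i)\big)\Big)\le s .$$
So the inequality $\sum_i(D_{li}-X_l(z_i))\preceq\ln(2sR)\,I$ fails with probability at most $1/(2R)$. Fix $z_1,\dots,z_k$ for which it holds for every $l$. Multiply it by $T/k$, and on both sides by $Q_l^{1/2}$. By (9) and (12),
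$$\nu_F(b_l)-\nu_C(b_l)\preceq\eta\,Q_l+\eta\,\gamma(b_l)+\bar\xi_l\,I .\tag{13}$$

*Step 4: the fractional point.* Let $\nu_0$ be the uniform probability measure on $\mathcal S$, and define
$$\lambda=\nu_C-\nu_F+\eta(\nu_0+\gamma)+s\sum_l(\bar\xi_l+\kappa)\,\mu_l .$$
By (10), the last sum contributes at least $(\bar\xi_l+\kappa)I$ to $\lambda(b_l)$. Since $Q_l=\nu_0(b_l)+\kappa I$ and $\eta\le1$, inequality (13) shows that $\lambda(b_l)\succeq0$ for all $l$. By (8) and (11),
$$\eta\le\lambda(1)\le3\eta+7sR\kappa\le4\eta .$$
Therefore $x=\lambda(x^\sigma)/\lambda(1)$ lies in $P$.

It remains to estimate $x(C)$. Put $f(\sigma)=|C\cap S(\sigma)|$. Clearly $\nu_C(f)=1$. A stable set through a vertex $z\in F_i$ can meet $C$ only in $z_i$. A random $z\in F_i$ equals $z_i$ with probability $p^{-h}$. If $z\ne z_i$, then $\nu_z(f)\le p^{1-d}$ by Lemma 1. Hence $\nu_F(f)\le p^{-h}+p^{1-d}\le\frac12$.

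The other measures in $\lambda$ are non-negative, so $\lambda(f)\ge\frac12$ and
$$x(C)\ge\frac1{8\eta}\ge p^{\,h-3j-2}.$$
The maximality of $h$ in (7) gives $p^h>\Delta^{1/3}p^{-(j+4)/3}$. As $3j+2+(j+4)/3\le5j$ for $j\ge2$, the theorem follows. □

### 4.4 Proof of Theorem 1 and consequences

*Proof of Theorem 1* For each sufficiently large $d$, put $j=\lceil\varepsilon d/3\rceil$. Let $p$ be the least prime congruent to 1 modulo 4 that is at least $(2d)^{3/\varepsilon}$. The family consists of the graphs $G(p,d)$.

We have $p^j\ge(2d)^d$, so Theorem 3 applies. For large $d$ we also have $5j\le2\varepsilon d$, and hence $p^{5j}\le n^\varepsilon$.

By the prime number theorem for arithmetic progressions, $p\le2(2d)^{3/\varepsilon}$ for large $d$. Thus $\ln p\le(4/\varepsilon)\ln(2d)\le(4/\varepsilon)\ln\ln n$, and
$$d=\frac{\ln n}{2\ln p}\ge\frac{\varepsilon\ln n}{8\ln\ln n}.$$
For large $d$, the number of blocks allowed in Theorem 3 is therefore
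$$p^{j^2}/n\ \ge\ n^{\varepsilon^2d/18-1}\ \ge\ n^{\varepsilon^2d/20}\ \ge\ n^{c\ln n/\ln\ln n}.\qquad\square$$

**Corollary 1** *Fix $0\le a<1/6$. Every graph has an LP relaxation contained in $N(K,K)$ with $n^{O(\log n)}$ inequalities. For infinitely many graphs, every LP relaxation contained in $n^a\cdot\mathrm{QSTAB}(G)$, and in particular every one contained in $n^a\cdot N(K,K)$, has $n^{\Omega(\log n/\log\log n)}$ inequalities. The same lower bound holds for the number of blocks of order $\sqrt n$.*

*Proof* Combine Propositions 1 and 2(a) with Theorem 1, taking $\varepsilon<1/6-a$. □

**Corollary 2** *Fix $0<a\le1/2$. There are $c>0$ and infinitely many graphs on which every relaxation with at most $n^{c\ln n/\ln\ln n}$ blocks of order $n^{1-a}$ has clique gap at least $\frac12n^{a/6}$.*

*Proof* Apply Theorem 1 with $\varepsilon=a/6$, noting that $s+\sqrt n\le2n^{1-a}$. □

By Proposition 2(c), a gap of $O(n^a)$ is always attainable with $O(n^a)$ such blocks. So, among formulations of polynomial size, shrinking Lovász's matrix by a factor $n^a$ costs a factor $n^{\Theta(a)}$ in the worst case.

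## 5 Conclusions

The experiments in [12] show that products of clique inequalities can outperform SDP bounds in practice. We have shown that, in the worst case, no compact LP captures their strength, or even that of the clique inequalities, to within a factor $n^{1/6-\varepsilon}$. To come close, a formulation needs either quasi-polynomially many constraints or a semidefinite block of nearly linear order.

The result is asymptotic, and it concerns formulations fixed before the weights are known. It does not cover methods that select inequalities for a particular objective, such as cutting planes or the Lagrangian core selection of [12]. Nor does it say anything about the extension complexity of stable set polytopes of perfect graphs.

Two quantitative questions remain. First, the best worst-case clique gap of a polynomial-size LP lies between $n^{1/6-\varepsilon}$ and $2\sqrt n$, and we do not know the true exponent. Second, we do not know whether the factor $\log\log n$ can be removed. Doing so would require different graphs, since for fixed $p$ the cliques of $G(p,d)$ have size polynomial in $d$, by the rank argument of Blokhuis and Moorhouse [4].
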